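# THE PRICE OF TASTE: THE WORST-CASE NUMBER OF LABELS NEEDED TO SELECT VALUABLE MATHEMATICS

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with a proof checker can reach valuable statements by flooding the valid ones, but it cannot say which outputs were valuable. We compute how many expert judgments, or *labels*, this takes in the worst case over families of targets with entropy at most $h>0$, measured in nats per valuable statement. Generators may act finitely many times between observations, and costs are counted per valuable statement along initial segments of the formal world.

First, consider deterministic generators, complete records, and targets that are not exponentially sparse. The number $\lambda$ of labels needed for coverage $1-m$ with vanishing trivia solves

$$(\kappa+q)\ln(\kappa+q)-\kappa\ln\kappa-q\ln q=h,\qquad q=\lambda-1+m,\quad \kappa=\min\{m,q/\lambda\}.$$

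It grows like $me^{h/m-1}$ as $m\to0$. Second, for any positive prices on labels, trivia and missed discoveries, we find the exact optimal cost of deterministic generation. Third, suppose each valuable statement is recorded independently with probability $\alpha$. A budget $b\to\infty$ for labels and trivia together then leaves an optimal uncovered share of $(1+o(1))h/(\alpha\ln b)$, even for randomized generators. Either resource alone attains this rate.

> *"It takes two to invent anything. The one makes up combinations; the other one chooses…"*
> — Paul Valéry, quoted by Hadamard (1945)

## 1 Introduction

Verification separates valid statements from invalid ones and leaves open which of them deserve attention. *Flood and Harvest* (Anonymous, 2026) studies this gap with a generator that sees a partial record of a valuable target. It proves, for two nested targets, that an arbitrarily slow exploration reaches all unrecorded value. The generator never learns which excursions succeeded. The paper's first open direction (its Appendix I.3) asks how many labels are needed to select the valuable outputs while keeping coverage.

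Two features of that setting hide the answer. If costs are counted per round, a sufficiently slow generator can have every statement labelled at negligible cost. If the family is countable, a sparse set of labels identifies the target up to finitely many statements. We therefore charge costs against the valuable statements in the same initial segment, and we allow uncountable families. The relevant parameter is the *entropy* of the family, the information needed to specify one more valuable statement. Positive entropy models a subject that keeps making new choices about what matters.

**Selection has an exact price.** Theorem 4.1 gives the worst-case frontier between labels and coverage for deterministic generators on complete records, under a mild sparsity condition. With one bit of entropy per valuable statement, covering half of the target before it is recorded takes exactly one label per valuable statement. Covering 90% takes about 39, and covering 95% takes about 19,000. These numbers suffice even when the target has density zero among valid statements.

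**Labels and trivia can be exchanged.** A generator may publish a statement without review, send it for review, or leave it to the record. Theorem 5.2 gives the exact worst-case deterministic cost for any prices on the three resulting losses. It needs no sparsity condition.

**Neither resource avoids exponential growth.** For randomly incomplete records, Theorem 6.1 shows that covering all but a small share $\varepsilon$ of the target takes $\exp((1+o(1))h/(\alpha\varepsilon))$ labels or trivia per valuable statement in the worst case. The coverage includes statements that are never recorded. In *Flood and Harvest*, the optimal generator pays trivia only in the world where there is nothing unrecorded to find. Here the cost is paid in the world where the discoveries are made.

**What is new.** The label frontier, the three-price formula and the rate for random records are new, to our knowledge. The entropy expression in the frontier is familiar from the trade-off between two kinds of mistakes in online classification (Helmbold et al., 2000a; 2000b). Our problem also charges for labels that come back positive, and it imposes both budgets on all large prefixes at once, for a record in arbitrary order. The generators combine specialist forecasting (Freund et al., 1997) with defensive forecasting (Vovk et al., 2005). The converses use random covering codes and an adversary that saves entropy for later use.

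## 2 Records, Labels, and Entropy

**Worlds.** We fix one formal world and identify its valid statements, in canonical order, with $F=\{1,2,\dots\}$. A *target* is an infinite set $H=\{x_1<x_2<\cdots\}\subseteq F$, and $H[1..N]=\{x_1,\dots,x_N\}$. Statements in $H$ are *valuable*, and the others are *worthless*. The generator knows a family $\mathcal H$ containing $H$.

**Records and labels.** A *record* is an infinite sequence $w_1,w_2,\dots$ of distinct elements of $H$. It is *complete* if it lists all of $H$. In round $t$ the generator takes finitely many actions, possibly none, and then observes $w_t$. An action either outputs an unobserved statement or asks for the label $\mathbf 1_H(y)$ of a statement $y$. Computation is unrestricted, and generators are deterministic unless stated otherwise.

A statement is *free* if it has not been observed, output or labelled. A *miss* is a statement observed without having been output. *Trivia* are worthless outputs.

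**Counts.** Over the whole run, and among the statements $y\le x_N$, let $k_N$ count the misses, $\ell_N$ the labelled statements, $z_N$ the trivia, and $v_N$ the valuable outputs. *Coverage* is $\liminf v_N/N$. On a complete record it equals $1-\limsup k_N/N$. *Effort* is $\limsup(\ell_N+z_N)/N$.

**Entropy.** A *prior* $\mu$ gives nonnegative weights of total at most one to the nonempty finite subsets of $F$. The family $\mathcal H$ has *entropy at most $h$* if some prior satisfies

$$\ln\frac1{\mu(H[1..N])}\le hN+o(N)\qquad\text{for every }H\in\mathcal H. \tag{1}$$

The error term may depend on $H$. A family with at most $e^{hN+o(N)}$ prefixes of size $N$ satisfies (1). Mixing priors shows that the property is preserved by countable unions, so countable families have entropy zero. The targets whose prefixes have prefix-free Kolmogorov complexity at most $hN+o(N)$ nats form a family of entropy at most $h$.

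A family is *tempered* if $\ln x_N=o(N)$ for each member. For strings ordered by length, it suffices that the $N$th valuable statement have length $o(N)$. Only Theorem 4.1(b) assumes this condition.

**Scope.** Allowing several outputs per round removes the factor of one half that comes from racing the record (Kleinberg & Wei, 2026). The remaining loss comes from uncertainty about value. Our converses apply in particular to generators with one output per round, but our attainments use the larger allowance. Optimality always refers to the worst family of a given entropy, and a particular family may be easier.

## 3 Forecasts and Codebooks

### 3.1 Forecasting on every prefix

Fix a prior satisfying (1). Our generators keep a weight $W(P)$, initially $\mu(P)$, for each finite set $P$. The *forecast* at a statement $y$ is

$$f(y)=\frac{\sum_{P\ni y}W(P)}{\sum_{\max P\ge y}W(P)}.$$

An *update at $y$ with factors $(\gamma_1,\gamma_0)$* multiplies $W(P)$ by $\gamma_1$ if $y\in P$, and by $\gamma_0$ if $y\notin P$ and $y<\max P$. Other weights are unchanged. Its *true factor* is $\gamma_1$ if $y\in H$ and $\gamma_0$ otherwise. The update is *admissible* if the true factor is positive and $f(y)\gamma_1+(1-f(y))\gamma_0\le1$. Under admissible updates all long prefixes of $H$ keep positive weight, so the forecast is defined.

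To keep rounds finite, let $X_t$ be the largest element of any $P$ with $\mu(P)\ge e^{-t^2}$, or $0$ if there is none. In round $t$ our generators choose only free statements $y\le X_t$ to act on. They make no update for an observation above $X_t$, or for one that was already output.

**Lemma 3.1 (One forecast for all prefixes).** If every update is admissible, the logarithms of the true factors at statements $y\le x_N$ sum to at most $hN+o(N)$. Moreover, only $O(\sqrt N)$ observations satisfy $X_t<w_t\le x_N$.

*Proof.* The total weight never increases. The weight of $P=H[1..N]$ is $\mu(P)$ times the product of those true factors, and it is at most one. Apply (1). If $X_t<x_N$, then $\mu(P)<e^{-t^2}$, so $t=O(\sqrt N)$. □

We absorb these ignored observations into $o(N)$ terms.

### 3.2 The staged adversary

Fix a large integer $n$. Divide $F$ into consecutive *stages*, each consisting of $n$ rows of $n$ statements followed by $\lceil\sqrt n\rceil$ *anchors*. Anchors are always valuable.

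A *mode* is a triple $(\pi,p,\text{answer})$ with $\pi\in(0,1)$, $p\in[0,1]$, and answer either yes or no. The adversary has a finite set of modes, independent of $n$, and a rule for choosing among them. It answers no to labels in rows of stages it has not reached. It plays the stages in order, as follows.

1. Choose a mode and a row whose statements are all free. Declare the other rows worthless. If no such row exists, declare all rows worthless and go to step 4.
2. In each round, list a free statement of the chosen row, until none remains. Answer labels on unlisted statements of this row with the mode's answer.
3. The row now consists of a set $Y$ of statements that were listed or labelled yes, a set $Y'$ labelled no, and $u$ outputs that were not labelled. Declare valuable a set that contains $Y$, avoids $Y'$, and contains exactly $\lfloor pu\rfloor$ of these $u$ outputs. Take this set from the codebook constructed below.
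4. List the remaining valuable statements of the stage. Answer later labels in the stage truthfully.

Against each deterministic generator this produces a target and a complete record, consistent with all answers. With $D$ denoting binary relative entropy, the *charge* of the stage is

$$\chi=|Y|\ln\frac1\pi+|Y'|\ln\frac1{1-\pi}+uD(p\|\pi),$$

or zero if no row was chosen. Let $E_j$ be the total charge of the first $j$ stages and $N_j$ their number of valuable statements. Stage $j$ ends at $x_{N_j}$.

**Lemma 3.2 (Charge bounds entropy).** The codebooks can be chosen so that the following hold.

(a) If $E_j\le\psi N_j+O_n(1)$ in every play, the resulting targets form a tempered family of entropy at most $\psi+O(\ln n/\sqrt n)$.

(b) In a play with effort at most $C$, anchors make up a fraction $O_C(n^{-1/2})$ of $N_j$ for all large $j$.

*Proof.* Fix a mode and the sizes $(|Y|,|Y'|,u)$. Include each statement of a row independently with probability $\pi$. For any given partition with these sizes, the random set meets the requirement of step 3 with probability

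$$\pi^{|Y|}(1-\pi)^{|Y'|}\Pr\big[\mathrm{Bin}(u,\pi)=\lfloor pu\rfloor\big]\ge e^{-\chi-O(\ln n)},$$

by Stirling's formula. There are at most $3^n$ partitions. A union bound gives a codebook of $e^{\chi+O(\ln n)}$ sets that serves all of them.

(a) Generate a random target stage by stage. In each stage choose uniformly a row or no row, a mode, and a triple of sizes, and then choose a uniform codeword. The random target agrees with a given play through stage $j$ with probability at least $e^{-E_j-O(j\ln n)}$.

Let $\mu(P)$ be the probability that its first $|P|$ elements form $P$, divided by $|P|(|P|+1)$. Since $j\le N_j/\sqrt n$ and stages have bounded size, (1) holds with the stated rate. The anchors give $x_N=O_n(N)$, so the family is tempered.

(b) Every stage contains at least $n$ statements that are valuable, labelled or trivia. These are the chosen row, or one statement from each row if none could be chosen. Hence $jn\le(1+C+o(1))N_j$. □

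## 4 The Price of Selection

A generator *selects at $(m,\lambda)$* on $\mathcal H$ if, for every target and every complete record,

$$z_N=o(N),\qquad \limsup k_N/N\le m,\qquad \limsup \ell_N/N\le\lambda. \tag{2}$$

Let $G(r)=(1+r)\ln(1+r)-r\ln r$. For $0<m<1$ and $\lambda>1-m$, put

$$q=\lambda-1+m,\qquad \kappa=\min\{m,q/\lambda\},\qquad r=q/\kappa,$$

$$\Psi(m,\lambda)=\kappa G(r)=(\kappa+q)\ln(\kappa+q)-\kappa\ln\kappa-q\ln q.$$

Set $\Psi=0$ for $0\le\lambda\le1-m$. Then $\Psi$ is continuous and nondecreasing in both arguments. On $\lambda\ge1-m$ it increases strictly from $0$ to $\infty$.

**Theorem 4.1 (The label frontier).** Let $h>0$, $0<m<1$ and $\lambda\ge0$.

(a) (Converse.) There is a tempered family of entropy at most $h$, depending only on $h$, on which no deterministic generator selects at any $(m,\lambda)$ with $\Psi(m,\lambda)<h$.

(b) (Attainment.) If $\Psi(m,\lambda)\ge h$, every tempered family of entropy at most $h$ admits a deterministic generator that selects at $(m,\lambda)$. It outputs no trivia and satisfies (2) on incomplete records as well.

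### 4.1 Saving entropy and spending it

The adversary first presents statements that are nearly certain to be valuable. They use little entropy, yet a generator with vanishing trivia must label them or give them up. The adversary then spends its saved entropy on a stretch in which every guess is wrong.

*Proof of (a).* By continuity, monotonicity and closure under countable unions, it suffices to treat one rational pair with $\lambda>1-m$ and $\Psi=\Psi(m,\lambda)<h$. Choose $\psi\in(\Psi,h)$, and choose $\delta>0$ with $\delta'=-\ln(1-\delta)<\psi-\Psi$. Use the modes

$$\mathsf{Yes}=(1-\delta,\,1-\delta,\,\text{yes}),\qquad \mathsf{No}=\big(1/(1+r),\,0,\,\text{no}\big).$$

A $\mathsf{Yes}$ row is charged at most $\delta'$ per valuable statement. A $\mathsf{No}$ row is charged $c_1=\ln(1+r)$ per valuable statement and $c_2=\ln(1+1/r)$ per worthless statement. Note that $c_1\kappa+c_2q=\Psi$.

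Play in cycles. If $J$ stages precede cycle $i$, play $\mathsf{Yes}$ for $iJ+1$ stages, and then play $\mathsf{No}$ for as long as $E_j\le\psi N_j$. A $\mathsf{Yes}$ stage never increases $E_j-\psi N_j$, so this difference is at most $O(n)$ in every play. For large $n$, Lemma 3.2(a) gives a tempered family of entropy at most $h$.

Suppose a generator selects at $(m,\lambda)$ on this family, and consider its own play. Every valuable statement in a $\mathsf{No}$ row is a miss. If some $\mathsf{No}$ phase lasts forever, Lemma 3.2(b) therefore bounds coverage by $O(n^{-1/2})$. This is below $1-m$ for large $n$. Hence every cycle ends.

Consider the last stage $j$ of cycle $i$ as $i\to\infty$. Put $N=N_j$, and let $N'$ be the number of valuable statements at the end of this cycle's $\mathsf{Yes}$ phase. Write $\lesssim$ for inequality up to $(O(n^{-1/2})+o(1))N$.

Three contributions are negligible at this precision. Earlier cycles contribute $o(N)$ valuable statements and charge. Anchors are controlled by Lemma 3.2(b). The unlabelled outputs in step 3 number $o(N)$, because at least a fraction $\delta$ of them become trivia.

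Let $a$ count the unlisted statements labelled yes during step 2 of this cycle's $\mathsf{Yes}$ rows. Let $K$ and $\rho$ count the valuable and worthless statements in its $\mathsf{No}$ rows. Each of the latter was labelled or is trivia. The guarantees (2), applied at $N$ and at $N'$, give

$$(1-m)N\lesssim a,\qquad a\lesssim\lambda N',\qquad a+\rho\lesssim\lambda N,\qquad K\lesssim mN.$$

The first and third inequalities give $\rho\lesssim qN$. The first and second give

$$K\le N-N'\lesssim\Big(1-\frac{1-m}{\lambda}\Big)N=\frac q\lambda N.$$

Thus $K\lesssim\kappa N$, and

$$E_j\lesssim\delta'N+c_1K+c_2\rho\lesssim(\delta'+\Psi)N.$$

For large $n$ and $i$ this forces $E_j<\psi N$. But a cycle ends only when $E_j>\psi N_j$, a contradiction. □

### 4.2 Pacing the labels

The generator arranges that its misses are accompanied, on average, by enough rejections at comparable forecasts. A miss is informative when the forecast is low, and a rejection when it is high. Together they must use entropy.

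*Proof of (b).* The generator outputs a statement exactly when its label comes back yes. There are three kinds of *events*, each occurring at a free statement $y\le X_t$. Put $\sigma=(m-\kappa)/(1-m)$, and let $f$ be the forecast just before the event. Each event has an update and an increment $\Delta$:

| Event | Update factors | $\Delta$ |
|---|---|---|
| miss | $(1/f,\,0)$ | $1$ |
| acceptance (label yes) | $(1/f,\,0)$ | $-\sigma$ |
| rejection (label no) | $(0,\,1/(1-f))$ | $-1/r$ |

All these updates are admissible.

*The generator.* Put $\phi(f)=\min\{\ln(1/f),G(r)\}$ and $B=\max\{1,\sigma,1/r\}$. Keep a *test* for every cutoff $x\ge1$, every integer $i\ge2$, and each of the three functions

$$g(f)=1,\qquad g(f)=-1,\qquad g(f)=-\phi(f)/G(r).$$

The test starts with capital $1/(3x(x+1)i(i-1))$, so the total is one. An event at $y\le x$ multiplies its capital by $1+g(f(y))\Delta/(iB)$.

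An event at $y$ therefore changes the total capital by $\Delta\,S(y)$, where

$$S(y)=\sum_{\text{tests with }x\ge y}\text{capital}\cdot\frac{g(f(y))}{iB}.$$

In round $t$, while some free $y\le X_t$ has $S(y)>0$, the generator labels the least such $y$ and updates all weights and capitals. Labels have $\Delta\le0$ and occur where $S>0$. Misses have $\Delta>0$ and occur where $S\le0$. So the total capital never exceeds one.

*What the tests guarantee.* Let $k,a,\rho$ count the three kinds of events at statements $y\le x_N$, and put $R=k+a+\rho\le N+\rho$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the test $(x_N,i,g)$ gives

$$\sum g(f)\Delta\le \frac{BR}{i}+iB\ln\big(3x_N(x_N+1)i(i-1)\big),$$

where the sum runs over these events. For fixed $i$ the last term is $o(N)$, because the family is tempered. Taking $g=-1$ and $i\ge2Br$ shows that $\rho=O(N)$, and hence $R=O(N)$. As $i$ is arbitrary, the three choices of $g$ yield

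$$k=\sigma a+\rho/r+o(N),\qquad \sum\phi(f)\Delta\ge-o(N). \tag{3}$$

*Rejections use entropy.* At every event,

$$\ln(\text{true factor})\ \ge\ \phi(f)\Delta+\frac{G(r)}r\,\mathbf 1\{\text{rejection}\}. \tag{4}$$

For a miss, this follows from the definition of $\phi$. For an acceptance, and for a rejection with $\phi(f)=G(r)$, the right side is at most zero. For any other rejection, (4) reads $\ln(1/f)+r\ln(1/(1-f))\ge G(r)$. This holds because its left side has minimum $G(r)$, at $f=1/(1+r)$.

Summing (4) and applying Lemma 3.1 and (3) gives $\rho\,G(r)/r\le hN+o(N)$. Since $h\le\kappa G(r)$ and $r\kappa=q$,

$$\rho\le qN+o(N). \tag{5}$$

*The two budgets.* From $k+a\le N$ and (3) we get $a\le(N-\rho/r)/(1+\sigma)+o(N)$. Up to $o(N)$, therefore,

$$k_N\le\sigma\,\frac{N-\rho/r}{1+\sigma}+\frac\rho r,\qquad \ell_N\le\frac{N-\rho/r}{1+\sigma}+\rho .$$

The first bound is nondecreasing in $\rho$. So is the second, because $r(1+\sigma)\ge1$. Indeed, if $\lambda\ge1$ then $\sigma=0$ and $r\ge1$, while if $\lambda<1$ then $r=\lambda$ and $1+\sigma=1/\lambda$.

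By (5) we may substitute $\rho=qN$. Using $(1-\kappa)/(1+\sigma)=1-m$, the two bounds become $(\sigma(1-m)+\kappa)N=mN$ and $(1-m+q)N=\lambda N$. □

### 4.3 Reading the frontier

**Corollary 4.2 (How much taste is needed).** For deterministic selection on tempered families of entropy at most $h>0$, the optimal worst-case number of labels is the unique solution $\lambda^*$ of $\Psi(m,\lambda^*)=h$. It has the following properties.

(a) If $m\le h/\ln4$, then $\lambda^*=1-m+mG^{-1}(h/m)$. Hence $\lambda^*\sim me^{h/m-1}$ as $m\to0$.

(b) For fixed $m$, $\lambda^*\to1-m$ as $h\downarrow0$.

(c) For every $m<1$, $\lambda^*>G^{-1}(h)$.

*Proof.* For (a), use $\Psi(m,1)=m\ln4$, the identity $\kappa=m$ for $\lambda\ge1$, and $G(r)=\ln r+1+o(1)$ as $r\to\infty$. Part (b) follows from continuity and strict monotonicity. For (c), $\kappa<1$ and $q<\lambda$ give $\Psi(m,\lambda)<G(\lambda)$. □

By (b), any positive entropy can force at least one label per published discovery. By (c), selection has an entry cost: with at most $G^{-1}(h)$ labels per valuable statement, no positive coverage can be guaranteed.

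## 5 Exchanging Labels for Trivia

Now allow trivia, and assign positive prices $c_k,c_\ell,c_z$ to a miss, a label and a trivial output. The *cost* of a run is

$$\limsup_{N\to\infty}\ (c_kk_N+c_\ell\ell_N+c_zz_N)/N.$$

Fix parameters $A,L,Z\in(0,1)$ and $U\ge1$. At forecast $f$, call an action *safe* under the following conditions.

- **Waiting** is safe if $f\le UA$.
- **Labelling**, followed by output if the answer is yes, is safe if $1-L\le f\le UL$.
- **Publishing** without a label is safe if $f/U+(1-f)/Z\le1$.

**Lemma 5.1 (Threshold generator).** Let $\mathcal H$ have entropy at most $h$. If a rule assigns a safe action to every $f\in[0,1]$, a generator following the rule satisfies, on every record,

$$k_N\ln\frac1A+\ell_N\ln\frac1L+z_N\ln\frac1Z\le(h+\ln U)N+o(N).$$

*Proof.* In round $t$, while the rule prescribes labelling or publishing at some free $y\le X_t$, act on the least such $y$. Use the update factors $(1/(UA),0)$ for a miss, $(1/(UL),0)$ for an acceptance, $(0,1/L)$ for a rejection, and $(1/U,1/Z)$ for an unlabelled output. Safety makes each update admissible. At most $N$ of the true factors at statements $y\le x_N$ contain $1/U$. Apply Lemma 3.1. □

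Publishing is safe on an interval $[f_0,1]$ with $f_0>0$. The three intervals cover $[0,1]$ exactly when either $UA\ge f_0$, or both $UA\ge1-L$ and $UL\ge f_0$. Solving for $U$, this is the condition

$$U\ \ge\ \min\Big\{Z+\frac{1-Z}A,\ \max\Big\{\frac{1-L}A,\ Z+\frac{1-Z}L\Big\}\Big\}. \tag{6}$$

Let $U^*(s)\ge1$ be the right side of (6) at $A=e^{-sc_k}$, $L=e^{-sc_\ell}$ and $Z=e^{-sc_z}$.

**Theorem 5.2 (Three prices).** For $h>0$, put

$$V(h)=\inf_{s>0}\frac{h+\ln U^*(s)}s.$$

(a) (Converse.) On some tempered family of entropy at most $h$, the supremum of the cost of any deterministic generator, over targets and complete records, is at least $V(h)$.

(b) (Attainment.) For every family of entropy at most $h$ and every $\varepsilon>0$, some deterministic generator has cost at most $V(h)+\varepsilon$ on every target and record.

*Proof.* Part (b) is Lemma 5.1 with $U=U^*(s)$ for a suitable $s$.

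For (a), fix $0<V'<V(h)$. Since $V(\psi)\ge(\psi/h)V(h)$ for $0<\psi<h$, we can choose such a $\psi$ with $V'<V(\psi)$.

*A mode for every price of entropy.* For $\tau\ge0$ put $\nu=V'-\tau\psi$. We claim that some mode satisfies

$$c_k>\tau\ln\frac1\pi+\nu,\qquad (1-p)c_z>\tau D(p\|\pi)+p\nu,\qquad c_\ell>\begin{cases}\tau\ln\frac1\pi+\nu&\text{if it answers yes,}\\[2pt] \tau\ln\frac1{1-\pi}&\text{if it answers no.}\end{cases} \tag{7}$$

For $\tau=0$ take $(1/2,0,\text{no})$. This works because $U^*(s)\le1/A$ implies $V(h)\le c_k$.

For $\tau>0$ put $s=1/\tau$ and $U=e^{s\nu}$, so that $U<U^*(s)$. Some $\pi\in(0,1)$ then violates all three safety conditions. This follows from (6) if $U\ge1$, and otherwise any $\pi$ close to one will do.

The failure of waiting is the first inequality of (7). The failure of labelling is the third, for a suitable answer. For the second, put $T=\pi/U+(1-\pi)/Z>1$ and $p=\pi/(UT)$. Then

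$$D(p\|\pi)+p\ln U-(1-p)sc_z=-\ln T<0,$$

which proves the claim.

Fix $\delta>0$ with $-\ln(1-\delta)<\psi$. The mode $\mathsf{Yes}$ of Section 4.1 satisfies (7) for all $\tau$ above some $\tau_0$, and we use it there. The inequalities are strict, so by compactness finitely many modes serve all $\tau\in[0,\tau_0]$.

*The play.* Put $Q_j=E_j-\psi N_j$ and $d_j=Q_j-Q_{j-1}=O(n)$. In stage $j$ use the mode for

$$\tau_j=\max\{Q_{j-1},0\}/n^2.$$

This is a virtual-queue rule (Neely, 2010). If $\tau_j>\tau_0$ then $d_j\le0$. Hence $Q_j\le\tau_0n^2+O(n)$ and $\tau_j=O(1)$. For large $n$, Lemma 3.2(a) gives a tempered family of entropy at most $h$.

Sum (7) over the chosen row. Allowing for rounding and anchors, the prices paid in stage $j$ total at least

$$V'(N_j-N_{j-1})+\tau_jd_j-O(\sqrt n).$$

This also holds when no row is chosen. Summing $(Q+d)_+^2\le Q_+^2+2Q_+d+d^2$ over stages gives $\sum_{i\le j}\tau_id_i\ge-O(j)$. The first $j$ stages therefore cost at least $V'N_j-O(j\sqrt n)$.

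If the run has cost at most $V'$, its effort is at most $V'/\min\{c_\ell,c_z\}$, and Lemma 3.2(b) applies. In every case, then, its cost is at least $V'-O(n^{-1/2})$. Take a countable union of these families with $V'\uparrow V(h)$ and $n$ growing sufficiently fast. □

The near-optimal rule has two thresholds. It publishes the likeliest statements, waits on the least likely, and labels those in between. The middle range can be empty. With all three prices equal to one, for example, $U^*(s)=2\cosh s-1$ and labels bring no improvement.

## 6 Value That Is Never Recorded

On an incomplete record, a bound on misses says nothing directly about omitted statements. It does control them when omissions are random.

An *$\alpha$-record*, for $\alpha\in(0,1]$, is produced as follows. The target is fixed in advance. An examiner visits each of its statements exactly once, in an order that may depend on the whole past. A fresh coin makes the visited statement the next observation with probability $\alpha$. Otherwise the statement is never recorded.

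**Theorem 6.1 (The cost of the harvest).** Fix $h>0$ and $\alpha\in(0,1]$, and let $b\to\infty$.

(a) (Converse.) For each $b$ there is a tempered family of entropy at most $h$ with the following property. If a randomized generator almost surely has effort at most $b$ and coverage at least $1-\varepsilon$ on the increasing $\alpha$-record of every target, then $\varepsilon\ge(1-o(1))h/(\alpha\ln b)$.

(b) (Attainment.) Every family of entropy at most $h$ admits a deterministic generator with effort at most $b$ and, almost surely on every $\alpha$-record, coverage at least $1-(1+o(1))h/(\alpha\ln b)$. It can be chosen to use no labels. It can instead be chosen to output no trivia.

*Proof.* (a) Fix a small $\delta>0$. Choose $d$ so large that, with $n=\lfloor(1-\delta)d/\alpha\rfloor$, we have $n\ge(1-2\delta)d/\alpha$ and $\Pr[\mathrm{Bin}(n,\alpha)<d]\ge1-\delta$. Choose a prime $p$ between $b\ln^2b$ and $2b\ln^2b$. Put $M=\lceil d\ln p/h\rceil$ and $J=\lfloor\delta p\rfloor$. For large $b$, both $p$ and $M$ exceed $n$.

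Divide $F$ into blocks. Each has $n$ columns indexed by distinct elements of $\mathbb F_p$, each column being a copy of $\mathbb F_p$, followed by $M-n$ fixed statements. In each block a target contains the fixed statements and the graph of a polynomial of degree below $d$. This family is tempered and has entropy at most $d\ln p/M\le h$. Draw the polynomials independently and uniformly.

Fix a block. Condition on the examiner's coins, the generator's randomness and the other polynomials. With probability at least $1-\delta$, fewer than $d$ columns of the block are recorded. Assume this holds.

Call a label or output in this block *premature* if it lies in a column whose valuable point has not yet been observed. Consider the modified run in which every premature label is answered no, stopped once $J$ distinct statements have been touched prematurely. Let $T_i$ be the set of these statements in column $i$.

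The set $T_i$ is determined by the values in the recorded columns other than $i$. Any $d$ values of the polynomial are independent and uniform, so the value in column $i$ is independent of $T_i$. The probability that some $T_i$ contains a valuable point is thus at most $\sum_i\mathbb E|T_i|/p\le\delta$.

If none does, the true run agrees with the modified run until the latter stops. Then either $J$ worthless statements of the block are labelled or output, or none of its $n$ graph points is ever output.

Let $u_j$ count the valuable statements of block $j$ that are never output, and let $e_j$ count its labels and trivia. We have shown that $\min\{1,u_j/n+e_j/J\}$ has mean at least $1-2\delta$. Almost surely, the upper limit of its average over blocks is at most $\varepsilon M/n+bM/J$. The reverse Fatou lemma gives

$$\varepsilon M/n+bM/J\ge1-2\delta.$$

As $b\to\infty$, we have $bM/J\to0$ and $n/M\ge(1-2\delta-o(1))h/(\alpha\ln b)$. Since $\delta$ is arbitrary, (a) follows.

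(b) Apply Lemma 5.1 in one of two ways.

To avoid trivia, take $A=h/(b-1)$, $L=1-A$ and $U=1/L$. Waiting and labelling cover $[0,1]$, and $\limsup\ell_N/N\le1+h/A=b$.

To avoid labels, take $\delta=1/\ln b$, $A=(h+\delta)/(\delta b)$, $Z=1-\delta A$ and $U=Z+\delta$. Waiting and publishing cover $[0,1]$, and $\limsup z_N/N\le(h+\delta)/(\delta A)=b$.

In both cases $\ln U=o(1)$ and $\ln(1/A)\sim\ln b$. Hence $\limsup k_N/N\le(1+o(1))h/\ln b$.

Let $y_N$ count the statements of $H[1..N]$ that have not been output when the examiner visits them. Each becomes a miss with conditional probability $\alpha$. So $k_N-\alpha y_N$ is a sum of $N$ bounded martingale differences. Azuma's inequality and the Borel–Cantelli lemma give $k_N=\alpha y_N+o(N)$ almost surely. Finally, $v_N\ge N-y_N$. □

Some assumption on the omissions is necessary, even at entropy zero.

**Proposition 6.2 (Adversarial omissions).** For $\alpha\in(0,1)$ there is a tempered family of entropy zero whose targets share a subset $C$ of relative density $\alpha$, with the following property. On the increasing record of $C$, no randomized generator almost surely achieves both finite effort and coverage above $\alpha$ for every target.

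*Proof.* Let block $j$ consist of $j^5$ rows of $j-\lceil\alpha j\rceil$ statements, followed by $\lceil\alpha j\rceil$ statements of $C$. A target contains $C$ and one row of each block. The first $j$ blocks hold $\Theta(j^2)$ valuable statements and admit $e^{O(j\ln j)}$ choices. The family therefore has entropy zero, and it is tempered.

Draw the rows independently and uniformly. The record is independent of them. So the valuable row of block $j$ is among the first $j^3$ rows touched in that block with probability at most $j^{-2}$. Almost surely this happens only finitely often. Finite effort permits only $O(j^2)$ worthless rows of block $j$ to be touched. Thus only finitely many valuable rows are reached, and coverage is at most $\alpha$. □

## 7 Related Work

**Generation and coverage.** Generation in the limit is due to Kleinberg & Mullainathan (2024). For countable families, Kleinberg & Wei (2026) and Cai et al. (2026) determine the optimal deterministic and randomized densities. The distinction between validity and value, and the selection question, come from Li et al. (2026) and Anonymous (2026). Ganju et al. (2026) trade errors against deadlines. Panigrahi et al. (2026) show that uncountable families form strict hierarchies by error rate and breadth. Our bounds tie the required effort to a single parameter of the family.

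**Feedback.** Charikar & Pabbaraju (2024) and Bai et al. (2026) study generation with membership feedback. Butoi & Cotterell (2026) treat sample complexity with finitely many queries, and Mansouri et al. (2026) treat stable and certifiable generation. Hanneke et al. (2018) combine random positive examples with an invalidity oracle. Our concern is the exact number of labels needed for a given coverage.

**Online learning.** Helmbold et al. (2000a; 2000b) trade false positives against false negatives. The binomial counting behind such trade-offs has the exponent that appears in $\Psi$. That many membership queries save only a logarithmic factor in counterexamples is familiar from exact learning (Bshouty et al., 1996).

Publishing without a label resembles the no-feedback action in apple tasting, for which Chase & Mehalel (2024) give deterministic exponential-weights algorithms. Raising the weight of candidates under which an output is wrong is used for generation by Kleinberg et al. (2026). The covering condition (6) is in the spirit of Vovk's (1998) criterion for prediction with expert advice.

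## 8 Conclusion

When the description of value keeps growing, so does the need for judgment. Entropy determines the exact worst-case number of labels for deterministic selection on tempered families (Theorem 4.1), and the exact worst-case deterministic cost when trivia are allowed (Theorem 5.2). On randomly incomplete records, labels and trivia reduce the uncovered share at the same logarithmic rate (Theorem 6.1). In that worst case, halving the recorded share squares the necessary effort, to leading order in the exponent.

We have not determined the exact constants for randomized generators, the frontier under three separate budgets, or the effect of allowing only one output per round. Our generators are also not claimed to be efficient.
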